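\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}

\begin{document}

\title{The Optimal Discrepancy Exponent for Acceptance-Rejection Samplers with Randomly Shifted Kronecker Drivers in Dimension 1}
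\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Dick drove an acceptance-rejection sampler by the sequence $(j\alpha,j\beta)\bmod 1$, with $1,\alpha,\beta$ a basis of a cubic field. We ask which pair $(\alpha,\beta)$ is best. The target is a density on $[0,1]$ with continuous, nowhere vanishing second derivative. The error is the root mean square, over a uniform shift of the driver, of the star-discrepancy of the $N$ accepted points. We prove that the best convergence exponent is
$$\gamma_*=\frac{\sqrt{329}-3}{20}=0.7569\ldots.$$
One pair gives the rate $N^{-\gamma_*+\varepsilon}$ for all such targets and all $\varepsilon>0$, and no pair gives a larger exponent for any of them.

Cubic pairs have exponent exactly $3/4$ and are therefore not optimal. Their discrepancy is at least a constant times $N^{-3/4}$ for every shift and every sample size. The same lower bound holds for the Fibonacci lattices.

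{\bf Keywords}: Acceptance-rejection sampler, discrepancy, Kronecker sequence, Diophantine approximation in a cone.
\end{abstract}

\section{Introduction}

An acceptance-rejection sampler turns points of the unit square into a sample from a density $\psi$ on $[0,1]$ that is known only up to a constant. The quality of a sample $Q=\{x_1,\ldots,x_N\}$ is measured by its star-discrepancy
$$D^*_{N,\psi}(Q)=\sup_{0\le t\le1}\left|\frac{\#\{j\mid x_j<t\}}{N}-\frac{\int_0^t\psi(x)\rd x}{\int_0^1\psi(x)\rd x}\right|.$$
It depends on the points fed to the sampler, which are called the driver. We consider Kronecker drivers.

\begin{algorithm}\label{alg}
Let $\psi:[0,1]\to[0,L]$, $\ba=(\alpha,\beta)\in\R^2$, $\bdel\in[0,1)^2$ and $M\ge1$ be given.
\begin{itemize}
\item[i)] Form $\bz_j=(x_j,y_j)=j\ba+\bdel\bmod 1$ for $j=1,\ldots,M$.
\item[ii)] Return those $x_j$ for which $Ly_j\le\psi(x_j)$, and let $N$ be their number.
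\end{itemize}
\end{algorithm}

Let $D_M(\ba,\bdel)$ be the star-discrepancy of the output, with the value $1$ if $N=0$. If $1,\alpha,\beta$ are linearly independent over $\mathbb{Q}$, then $N/M\to L^{-1}\int_0^1\psi$ uniformly in $\bdel$, so rates in $M$ are also rates in $N$. We call the target $(\psi,L)$ \emph{admissible} if $\psi\in C^2[0,1]$, $0\le\psi\le L$, and $\psi''$ has no zero in $[0,1]$.

Zhu and Dick \cite{ZD}, building on Brandolini, Colzani, Gigante and Travaglini \cite{BCGT}, proved $D_M(\ba,\boldsymbol0)=\mathcal{O}(N^{-2/3}\log N)$ for admissible targets when $1,\alpha,\beta$ is a basis of a cubic field. They obtained $\mathcal{O}(N^{-2/3})$ for the Fibonacci lattice $\mathcal{F}_k$, which is the case $M=F_k$, $\ba=(1/F_k,F_{k-1}/F_k)$, $\bdel=\boldsymbol0$, with $F_k$ the $k$-th Fibonacci number. In their experiments the two drivers converged roughly like $N^{-0.75}$ and $N^{-0.8}$.

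Cubic pairs are badly approximable, which is the usual recommendation for a Kronecker sequence. Are they the best pairs for this sampler? If a concave density may be chosen after the $M$ driver points, then no driver improves on $N^{-2/3}$ \cite[Proposition~1]{ZD}. We therefore fix the target and, as is customary for lattice rules \cite{CP}, average over the shift:
$$\cR_M(\ba)=\Big(\int_{[0,1)^2}D_M(\ba,\bdel)^2\rd\bdel\Big)^{1/2}.$$

\subsection{Discrepancy bounds}

Earlier work points to the exponent $3/4$. Stratified drivers give discrepancy $\mathcal{O}(N^{-3/4}\sqrt{\log N})$ with positive probability \cite{ZDs}. Dolgopyat and Fayad \cite{DF} found fluctuations of relative order $N^{-3/4}$ for the visits of a random Kronecker sequence to a randomly dilated, analytic, strictly convex planar body. Nevertheless, one can do better. Let
$$\gamma_*=\frac{\sqrt{329}-3}{20}=0.7569\ldots$$
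be the positive root of $10\gamma^2+3\gamma=8$.

\begin{theorem}\label{T:upper}
There is an $\ba\in\R^2$ such that, for every admissible target and every $\varepsilon>0$,
$$\cR_M(\ba)\le C_{\psi,L,\varepsilon}\,M^{-\gamma_*+\varepsilon}\qquad\text{for all }M\ge1.$$
\end{theorem}

The exponent cannot be increased, even by adapting $\ba$ to the target.

\begin{theorem}\label{T:lower}
For every admissible target, every $\ba\in\R^2$ and every $\gamma>\gamma_*$,
$$\limsup_{M\to\infty}M^{\gamma}\cR_M(\ba)=\infty.$$
This holds for every $\gamma>3/4$ if $\ba$ is badly approximable or has algebraic coordinates, and also for almost every $\ba$.
\end{theorem}

For the two drivers of \cite{ZD} we obtain lower bounds without any averaging.

\begin{theorem}\label{T:cubic}
Let $1,\alpha,\beta$ be a basis of a real cubic field.
\begin{itemize}
\item[(i)] For every admissible target, $\cR_M(\ba)\le C_{\psi,L,\ba}M^{-3/4}(\log M)^2$ for $M\ge2$.
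\item[(ii)] If $\psi:[0,1]\to[0,L]$ is $C^2$ and not affine, then there is a $c>0$ such that $D_M(\ba,\bdel)\ge cM^{-3/4}$ for all $M$ and all $\bdel$, and such that the sample generated by $\mathcal{F}_k$ has star-discrepancy at least $cF_k^{-3/4}$ for all $k$.
\end{itemize}
\end{theorem}

In particular, the rate $N^{-0.8}$ observed for the Fibonacci lattices cannot persist.

The reason for Theorem~\ref{T:upper} is that the normals to a graph stay away from the horizontal. The Fourier coefficients of the acceptance region decay slowly in the cone of normals, and mostly faster outside it. It therefore pays to let $\bn\cdot\ba$ be unusually close to an integer for some $\bn$ outside the cone, if this prevents close approximations inside it. Anisotropy of this kind has been exploited for quadratic discrepancies of convex bodies with corners \cite{BT,BM,Be}. There the point set is chosen anew for each $M$, and the exponent $4/5$ appears. Here one $\ba$ has to serve for all $M$.

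This leads to Schmidt's problem of Diophantine approximation with sign constraints \cite{S76}. Our proof of Theorem~\ref{T:lower} adapts his strategy, as developed in \cite{Th,M2}. Pairs that are badly approximated from within a cone were constructed by Moshchevitin \cite{M1}, Roy \cite{Roy}, and Champagne and Roy \cite{CR}. Our construction is modelled on these and on Laurent's alternation of rational points and lines \cite{La}. The sampler needs two further ingredients: sharp bounds on the \emph{number} of approximations in the cone, and a multiplicative Diophantine condition.

Section~\ref{S:crit} reduces the problem to these two conditions. The three theorems are proved in Sections~\ref{S:upper}--\ref{S:cubic}.

\subsection{Integration error}

Let $I_M(f)$ be the mean of $f$ over the output of Algorithm~\ref{alg}, with $I_M(f)=f(0)$ if $N=0$. By the Koksma--Hlawka inequality for general measures \cite{AD}, its error is at most $V(f)D_M(\ba,\bdel)$, where $V(f)$ is the total variation of $f$. This gives the following.

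\begin{corollary}
Let $\ba$ be as in Theorem~\ref{T:upper}, let the target be admissible, and let $V(f)<\infty$. Then for every $\varepsilon>0$,
$$\bigg(\int_{[0,1)^2}\Big|I_M(f)-\frac{\int_0^1f\psi}{\int_0^1\psi}\Big|^2\rd\bdel\bigg)^{1/2}\le C_{\psi,L,\varepsilon}V(f)M^{-\gamma_*+\varepsilon}.$$
\end{corollary}

\section{A quality criterion for Kronecker drivers}\label{S:crit}

We write $U\lesssim V$ if $U\le CV$ for a constant $C$, and $U\asymp V$ if $U\lesssim V\lesssim U$. Unless stated otherwise, constants may depend on the target, on $\ba$ and on fixed exponents. Let $e(t)=e^{2\pi\mathrm{i}t}$ and let $\|t\|$ be the distance from $t$ to $\Z$. For $\bn=(n_1,n_2)$ let $|\bn|$ be the Euclidean norm and
$$r(\bn)=\max\{1,|n_1|\}\max\{1,|n_2|\}.$$
Put $\cC_K=\{\bn\in\R^2\mid |n_1|\le K|n_2|\}$. For a cone $\cC\subset\R^2$ define
$$\nu(\cC,H,T)=\#\{\bn\in\cC\cap\Z^2\mid 0<|\bn|\le H,\ \|\bn\cdot\ba\|\le1/T\}.$$

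\begin{theorem}\label{T:crit}
Let the target be admissible and let $0<\gamma<1$.
\begin{itemize}
\item[(i)] Suppose that
\begin{equation}\label{M}
\|\bn\cdot\ba\|\gtrsim r(\bn)^{-1/\gamma}\qquad(\bn\in\Z^2\setminus\{\boldsymbol0\})
\end{equation}
and that, for each fixed $K>0$,
\begin{equation}\label{C}
\nu(\cC_K,H,T)\lesssim H^3T^{-2\gamma}\qquad(H,T\ge1).
\end{equation}
Then $\cR_M(\ba)\lesssim M^{-\gamma}(\log M)^2$ for $M\ge2$.
\item[(ii)] Suppose that $\cR_M(\ba)\lesssim M^{-\gamma}$. Then
\begin{equation}\label{M'}
\|\bn\cdot\ba\|\gtrsim|\bn|^{-2/\gamma}\qquad(\bn\in\Z^2\setminus\{\boldsymbol0\}),
\end{equation}
and there is a non-empty open cone $\cC$ with
\begin{equation}\label{C'}
\nu(\cC,H,T)\lesssim H^3T^{-2\gamma}\qquad(H,T\ge1).
\end{equation}
\end{itemize}
\end{theorem}

For $H_1,H_2\in\{1,2,4,\ldots\}$, the \emph{block} $(H_1,H_2)$ consists of the non-zero $\bn\in\Z^2$ with $H_l\le\max\{1,|n_l|\}<2H_l$ for $l=1,2$.

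\begin{lemma}\label{L:sep}
If $S$ is a subset of the block $(H_1,H_2)$ and $r(\bn-\bn')\ge R>0$ for all distinct $\bn,\bn'\in S$, then $\#S\lesssim1+H_1H_2/R$, with an absolute constant.
\end{lemma}

\begin{proof}
This is trivial for $R\le2$. Otherwise choose $1\le h_l\le H_l$ with $h_1h_2=\min\{R/2,H_1H_2\}$. The block is covered by $\mathcal{O}(H_1H_2/(h_1h_2))$ rectangles of size $h_1\times h_2$, and each contains at most one point of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:crit}]
Put $h=\psi/L$ and
$$A_t=\{(x,y)\in[0,1)^2\mid x<t,\ y\le h(x)\},\qquad F(t)=|A_t|/|A_1|,$$
where $|A_t|$ is the area. Let $c_t(\bn)$ be the Fourier coefficients of $1_{A_t}$. For an interval $J$ put
$$\phi_{\bn}(x)=n_1x+n_2h(x),\qquad I_{\bn}(J)=\int_Je(-\phi_{\bn}(x))\rd x.$$
Take $K=2\max|h'|$. The function $\phi_{\bn}'$ is monotone. For $\bn\notin\cC_K$ we have $|\phi_{\bn}'|\ge|n_1|/2$, so $|I_{\bn}(J)|\lesssim1/|n_1|$ by van der Corput's first derivative test. For non-zero $\bn\in\cC_K$ we have $|\phi_{\bn}''|\asymp|\bn|$. If $x_{\bn}$ minimizes $|\phi_{\bn}'|$ on $[0,1]$, the first and second derivative tests give
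\begin{equation}\label{vdC}
|I_{\bn}(J)|\lesssim\min\Big\{|J|,\ |\bn|^{-1/2},\ \frac1{|\bn|\operatorname{dist}(J,x_{\bn})}\Big\}.
\end{equation}
Integrating first in $y$, we obtain for all $\bn\ne\boldsymbol0$, uniformly in $t$,
\begin{equation}\label{coef}
c_t(\bn)=\begin{cases}-\dfrac{I_{\bn}([0,t))}{2\pi\mathrm{i}n_2}+\mathcal{O}(1/r(\bn)),&\bn\in\cC_K,\\[2mm] \mathcal{O}(1/r(\bn)),&\bn\notin\cC_K.\end{cases}
\end{equation}
(For $n_2=0$ integrate $h(x)e(-n_1x)$ by parts.)

(i) Let $N_t=\#\{1\le j\le M\mid\bz_j\in A_t\}$ and $S_t=N_t-M|A_t|$. The identity $M|A_1|(N_t/N-F(t))=S_t-(N_t/N)S_1$ shows that
\begin{equation}\label{DS}
D_M(\ba,\bdel)\le\frac2{M|A_1|}\sup_t|S_t|.
\end{equation}
This also holds when $N=0$. Choose $k$ with $M\le2^k<2M$. By monotonicity, restricting $t$ to multiples of $2^{-k}$ lowers the supremum by at most $1$. As a function of $\bdel$, $S_t$ has mean zero and Fourier coefficients $c_t(\bn)E(\bn)$, where
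$$E(\bn)=\sum_{j=1}^Me(j\,\bn\cdot\ba),\qquad|E(\bn)|\le\min\{M,\|\bn\cdot\ba\|^{-1}\}.$$
We split the Fourier series into three parts.

The first part consists of the terms with $|\bn|>M^3$. By \eqref{vdC} and \eqref{coef}, $\sum_{|\bn|>M^3}|c_t(\bn)|^2\lesssim M^{-3}$. Summing over the $\mathcal{O}(M)$ values of $t$, we see that the maximum of this part has $L_2$-norm $\mathcal{O}(1)$.

The second part comes from the $\mathcal{O}(1/r(\bn))$ terms with $|\bn|\le M^3$. Consider the $\bn$ in a block $(H_1,H_2)$ with $\|\bn\cdot\ba\|\le1/T$. By \eqref{M}, these vectors and their non-zero differences have $r\gtrsim T^\gamma$. Hence there are $\mathcal{O}(H_1H_2T^{-\gamma})$ of them by Lemma~\ref{L:sep}. Summing over dyadic $T\le M$ and over the blocks gives the uniform bound
$$\sum_{0<|\bn|\le M^3}\frac{|E(\bn)|}{r(\bn)}\lesssim M^{1-\gamma}(\log M)^2.$$

The third part is $G([0,t))$, where
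$$G(J)=-\sum_{\bn\in\cC_K,\ 0<|\bn|\le M^3}\frac{I_{\bn}(J)}{2\pi\mathrm{i}n_2}E(\bn)e(\bn\cdot\bdel).$$
If $J$ runs through the dyadic intervals of a given length $s$, then \eqref{vdC} gives
$$\sum_J|I_{\bn}(J)|^2\lesssim\frac1{|\bn|}+\int_0^\infty\min\Big\{s,\frac1{|\bn|sv}\Big\}^2\rd v=\frac3{|\bn|}.$$
By Parseval's identity and \eqref{C}, used for dyadic $H$ and $T$,
$$\sum_J\|G(J)\|_{L_2}^2\lesssim\sum_{\bn\in\cC_K,\ 0<|\bn|\le M^3}\frac{|E(\bn)|^2}{|\bn|^3}\lesssim M^{2-2\gamma}\log M.$$
Each $[0,t)$ is a disjoint union of at most one dyadic interval of each of $k+1$ lengths. So $\max_t|G([0,t))|$ has $L_2$-norm $\mathcal{O}(M^{1-\gamma}(\log M)^{3/2})$. With \eqref{DS} this proves (i).

(ii) The function $1_{A_t}-F(t)1_{A_1}$ has Fourier coefficients $g_t(\bn)=c_t(\bn)-F(t)c_1(\bn)$. Its sum over $\bz_1,\ldots,\bz_M$ has modulus at most $MD_M(\ba,\bdel)$. Also $|E(\bn)|\ge2M/\pi$ when $\|\bn\cdot\ba\|\le1/(2M)$. Parseval's identity with $M=\lfloor T/2\rfloor$ therefore gives
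\begin{equation}\label{pars}
\sum_{\|\bn\cdot\ba\|\le1/T}|g_t(\bn)|^2\lesssim T^{-2\gamma}\qquad(0\le t\le1,\ T\ge1),
\end{equation}
the case $T<2$ being trivial.

We claim that $\sup_t|g_t(\bn)|\gtrsim|\bn|^{-2}$ for large $|\bn|$. Let $\chi(t)=t(1-t)e(\phi_{\bn}(t))$. For $n_2\ne0$, integration by parts yields
$$-\int_0^1g_t(\bn)\chi'(t)\rd t=\int_0^1t(1-t)\frac{e(n_2h(t))-1}{2\pi\mathrm{i}n_2}\rd t-\frac{c_1(\bn)}{|A_1|}\int_0^1h(t)\chi(t)\rd t.$$
For $n_2=0$ the fraction in the first integral on the right is replaced by $h(t)$. The numbers $\int_0^1t(1-t)(1-\cos2\pi n_2h(t))\rd t$ with $n_2\neq0$ are positive and tend to $1/6$. Hence the first term on the right has modulus $\gtrsim1/|\bn|$. The second is $\mathcal{O}(|\bn|^{-3/2})$ by partial integration, since $|c_1(\bn)|\lesssim1/|\bn|$ and $|I_{\bn}(J)|\lesssim|\bn|^{-1/2}$ for all $J$. As $|\chi'|\lesssim|\bn|$, the claim follows. With \eqref{pars} it gives \eqref{M'} for large $|\bn|$. Taking multiples shows that $\|\bn\cdot\ba\|\ne0$ for all $\bn\neq\boldsymbol0$, so \eqref{M'} holds in general.

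Next choose a non-degenerate closed interval $J_0\subset(1/2,1)$ on which $h'\ne0$. Let $\cC$ be the open cone of those $\bn$ with $n_2\neq0$ for which $\phi_{\bn}'$ vanishes in the interior of $J_0$. For integer $\bn\in\cC$ we have $r(\bn)\asymp|\bn|^2$, so $c_{1/2}(\bn)=\mathcal{O}(|\bn|^{-2})$ by \eqref{vdC} and \eqref{coef}. By stationary phase,
$$|I_{\bn}([0,1))|=(1+o(1))\,|n_2h''(x_{\bn})|^{-1/2}\qquad(\bn\in\cC,\ |\bn|\to\infty).$$
Here $h\in C^2$ suffices. On $|x-x_{\bn}|\le B|\bn|^{-1/2}$ the phase is quadratic up to $o(1)$, and the rest of the integral is $\mathcal{O}(B^{-1}|\bn|^{-1/2})$ by \eqref{vdC}, for any fixed $B$. Since $F(1/2)>0$, we get $|g_{1/2}(\bn)|\gtrsim|\bn|^{-3/2}$ for all but finitely many $\bn\in\cC\cap\Z^2$. The exceptions are counted in $\nu(\cC,H,T)$ only for bounded $T$. Thus \eqref{pars} implies \eqref{C'}.
\end{proof}

\section{Proof of Theorem~\ref{T:upper}}\label{S:upper}

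In this section $\gamma=\gamma_*$ and
$$\omega=\frac2\gamma=2.642\ldots,\qquad\sigma=\frac1{2-2\gamma}=2.056\ldots,\qquad\rho=\frac\omega\sigma=1.284\ldots.$$
The equation $10\gamma^2+3\gamma=8$ is equivalent to
\begin{equation}\label{key}
2\gamma(\sigma-1+1/\rho)=2+1/\rho.
\end{equation}

For $\bu=(u_0,\bn)\in\Z\times\Z^2$ and $\bxi\in\R^2$ put $\ell_{\bxi}(\bu)=u_0+\bn\cdot\bxi$. A vector $\bv=(q,\bp)\in\Z\times\Z^2$ with $q>0$ represents the rational point $P=\bp/q$, and $\bu\cdot\bv=q\,\ell_P(\bu)$. We use three facts about cross products.
\begin{itemize}
\item The first coordinate of $\bu\times\bu'$ is $\det(\bn,\bn')$.
\item The last two coordinates of $\bv\times\bv'$ form a vector of length $qq'|P-P'|$.
\item If $\bw\in\Z^3$ is primitive, any basis of the lattice $\bw^\perp\subset\Z^3$ has cross product $\pm\bw$.
\end{itemize}

We construct rational points $P_i$ such that $P_{i-1}$ and $P_i$ lie on a rational line with an almost horizontal normal $\bm_i$. At stage $i$ we write $U\preceq V$ if $U\lesssim(\log|\bm_i|)^CV$ for an absolute constant $C$, and $U\approx V$ if $U\preceq V\preceq U$.

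\begin{lemma}\label{L:con}
There are primitive vectors $\bu_i=(u_{i,0},\bm_i)$ and $\bv_i=(q_i,\bp_i)$ in $\Z^3$, $i\ge0$, with the following properties. Put
$$X_i=|\bm_i|,\quad P_i=\bp_i/q_i,\quad\Delta_i=X_i^{-1-\omega},\quad\kappa_i=\Delta_0\prod_{j=1}^i(\log X_j)^{-10}.$$
\begin{itemize}
\item[(a)] We have $\bu_i\cdot\bv_i=0$ and $X_i^{1+\rho}\le q_i\le4X_i^{1+\rho}$. The slope of $\bm_i$, multiplied by $(-1)^i\log X_i$, lies in $[1/2,2]$.
\item[(b)] For $i\ge1$ the vectors $\bu_{i-1},\bu_i$ are a basis of $\bv_{i-1}^\perp$. Moreover $X_i\asymp X_{i-1}^\rho\log X_{i-1}$ and $|P_i-P_{i-1}|\le\Delta_{i-1}$.
\item[(c)] For $i\ge1$ we have $b_i:=|\bu_{i-1}\cdot\bv_i|\approx q_iX_i^{-\sigma}$. Every $\bu\in\Z^3$ with $\bu\cdot\bv_{i-1}\ne0$ satisfies $|\bu\cdot\bv_{i-1}|\max\{1,|\bu\cdot\bv_i|\}\succeq b_i$.
\item[(d)] For all $\bn\in\Z^2\setminus\{\boldsymbol0\}$ we have $\max\{\|\bn\cdot P_i\|,|\bn|\Delta_i\}\ge\kappa_i\,r(\bn)^{-1/\gamma}$.
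\end{itemize}
The implied constants are absolute, and $X_0$ may be taken arbitrarily large.
\end{lemma}

\begin{proof}
Take a large prime $p$ and $p'=\lfloor p/\log p\rfloor$. Put $\bu_0=(0,p,p')$ and $\bv_0=(\lceil X_0^{1+\rho}\rceil,-p',p)$. Then (a) and (d) hold for $i=0$. All constants below are absolute, so one sufficiently large $p$ works for every step.

Suppose that stage $i-1$ is complete. Write $\bv,q,P,\Delta,Y$ for $\bv_{i-1}$, $q_{i-1}$, $P_{i-1}$, $\Delta_{i-1}$, $X_{i-1}$.

\emph{Step 1: the next line.} Extend $\bu_{i-1}$ to a basis of $\bv^\perp$ by a vector $(u',\bm')$. Then $|\det(\bm_{i-1},\bm')|=q$, so the line $\bm'+\R\bm_{i-1}$ has distance $q/Y\asymp Y^\rho$ from the origin. It meets the line through the origin with slope $(-1)^i/\log Y$ at an angle $\asymp1/\log Y$, hence in a point of norm $\asymp Y^\rho\log Y$. Adding a multiple of $\bu_{i-1}$ to $(u',\bm')$, we obtain $\bu_i$ with $\bm_i$ within distance $Y$ of that point. Then $X:=X_i\asymp Y^\rho\log Y$. The slope of $\bm_i$ is $(-1)^i/\log Y+\mathcal{O}(Y^{1-\rho})$, as (a) requires. We record that
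\begin{equation}\label{sizes}
q\asymp\frac{XY}{\log X}\approx X^{1+1/\rho},\qquad q\Delta\approx X^{1-\sigma},\qquad\Delta\approx X^{-\sigma-1/\rho}=X^{-2.835\ldots}.
\end{equation}

\emph{Step 2: candidates for the next point.} Extend $\bv$ to a basis $\bv,\bv'$ of $\bu_i^\perp$, where the first coordinate of $\bv'$ lies in $[0,q)$. Since
$$\pm\bu_i=(\bu_{i-1}\times\bu_i)\times\bv'=(\bu_{i-1}\cdot\bv')\bu_i,$$
we have $|\bu_{i-1}\cdot\bv'|=1$. Put
$$\bar a=X^{1+\rho}/q\approx X^{0.506\ldots},\qquad\bar b=\tfrac12X^\rho q\Delta\approx X^{1+\rho-\sigma}=X^{0.227\ldots}.$$
A \emph{candidate} is a vector $\bw=a\bv+b\bv'$, where $b\in[\bar b,2\bar b]$ is prime, $a\in[\bar a,2\bar a]$ is an integer not divisible by $b$, and
\begin{equation}\label{zar}
|kl|\ge b/(\log b)^2\quad\text{whenever }0<|k|<b\text{ and }l\equiv ak\pmod b.
\end{equation}
As in the usual existence proof for good lattice points, there are $\mathcal{O}(b/\log b)$ pairs with $0<|kl|<b/(\log b)^2$, and each excludes one residue class of $a$. By Chebyshev's estimate the number of candidates is therefore
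\begin{equation}\label{cand}
\gtrsim\frac{\bar a\bar b}{\log X}\asymp\frac{\Delta}{\eta\log X},\qquad\text{where }\eta=X^{-1-2\rho}.
\end{equation}

Each candidate is primitive and has first coordinate in $[X^{1+\rho},4X^{1+\rho}]$. As $\bv\times\bw=\pm b\bu_i$, the point it represents is within $bX/(qX^{1+\rho})\le\Delta$ of $P$. Also $|\bu_{i-1}\cdot\bw|=b$, and $\bu\cdot\bw\equiv a\,\bu\cdot\bv\pmod b$ for all $\bu\in\Z^3$. In view of \eqref{zar}, any candidate taken as $\bv_i$ satisfies (a), (b) and (c).

The points represented by the candidates lie on the line $\{\bxi\mid\ell_{\bxi}(\bu_i)=0\}$. They are at least $\eta/16$ apart, because the cross product of two candidates is a non-zero multiple of $\bu_i$.

\emph{Step 3: property (d).} Put $\theta=(\log X)^{-10}$ and $w(\bn)=\kappa_i\,r(\bn)^{-1/\gamma}/|\bn|$. Say that $\bu=(u_0,\bn)$ with $\bn\ne\boldsymbol0$ \emph{spoils} the candidate representing $\bxi$ if
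$$|\ell_{\bxi}(\bu)|<|\bn|\,w(\bn)\qquad\text{and}\qquad w(\bn)>\Delta_i.$$
An unspoiled candidate satisfies (d), so it remains to find one.

Let $\bu$ spoil some candidate. Then $|\ell_P(\bu)|\le|\bn|(w(\bn)+\Delta)$, and (d) at stage $i-1$ gives $w(\bn)/\theta\le w(\bn)+\Delta$. Hence
\begin{equation}\label{spoil}
\Delta_i<w(\bn)\le2\theta\Delta,\qquad|\ell_P(\bu)|\le2|\bn|\Delta.
\end{equation}
From $w(\bn)>\Delta_i$ and $r(\bn)\gtrsim|\bn|$ we get $|\bn|\lesssim X^2$. So $2|\bn|\Delta<1/2$ by \eqref{sizes}, and $\bn$ determines $\bu$.

We claim that the lines $\R\bn$ and $\R\bm_i$ make an angle of at least $1/(10\log X)$. Otherwise the slope of $\bn$ has sign $(-1)^i$ and modulus $\asymp1/\log X$, so $r(\bn)\gtrsim|\bn|^2/\log X$. Then $w(\bn)>\Delta_i$ gives $(|\bn|/X)^{1+\omega}\lesssim(\log X)^{-8}$, whence $|\bn|\lesssim X(\log X)^{-2}$. Consequently $|\bu\cdot\bv|\le2|\bn|q\Delta\preceq X^{2-\sigma}$, and this integer is zero because $\sigma>2$. Thus $\bu=k\bu_{i-1}+l\bu_i$ with integers $k,l$, and
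$$|l|=|\det(\bm_{i-1},\bn)|/q\le Y|\bn|/q\lesssim1/\log X.$$
So $l=0$ and the slope of $\bn$ has sign $(-1)^{i-1}$. This contradiction proves the claim.

By the claim, $\ell_{\bxi}(\bu)$ varies along the line of candidates at a rate $\gtrsim|\bn|/\log X$. Hence $\bu$ spoils $\mathcal{O}(1+w(\bn)\eta^{-1}\log X)$ candidates.

The vectors $\bn$ belonging to spoiling $\bu$ occupy $\mathcal{O}((\log X)^2)$ blocks. In an occupied block $(H_1,H_2)$ put $H=\max\{H_1,H_2\}$ and $W=\kappa_i(H_1H_2)^{-1/\gamma}/H$. Then $w(\bn)\asymp W$ and $\Delta_i\lesssim W\lesssim\theta\Delta$. For two distinct such vectors $\bn,\bn'$ in the block, \eqref{spoil} and (d) at stage $i-1$ give
$$r(\bn-\bn')\gtrsim\Big(\frac{\kappa_{i-1}}{H\Delta}\Big)^\gamma=H_1H_2\Big(\frac W{\theta\Delta}\Big)^\gamma.$$
By Lemma~\ref{L:sep} there are $\mathcal{O}((\theta\Delta/W)^\gamma)$ of them. The number of candidates that they spoil is
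$$\lesssim\Big(\frac{\theta\Delta}W\Big)^\gamma\Big(1+\frac{W\log X}\eta\Big)\lesssim\Big(\frac\Delta{\Delta_i}\Big)^\gamma+\frac{\theta\Delta\log X}\eta.$$
Now $(\Delta/\Delta_i)^\gamma\approx X^{0.610\ldots}$, whereas $\Delta/\eta\approx X^{0.733\ldots}$. All blocks together therefore spoil $\mathcal{O}(\Delta\eta^{-1}(\log X)^{-7})$ candidates. By \eqref{cand} some candidate is unspoiled, and we take it as $\bv_i$.
\end{proof}

By (b), the points $P_i$ converge to a limit $\ba$, with $|\ba-P_i|\le2\Delta_i$. Theorem~\ref{T:upper} follows from Theorem~\ref{T:crit}(i) and the next lemma.

\begin{lemma}
This $\ba$ satisfies \eqref{M} and \eqref{C} with $\gamma$ replaced by any $\gamma'\in(0,\gamma_*)$.
\end{lemma}

\begin{proof}
Since $i=\mathcal{O}(\log\log X_i)$, we have $\kappa_i=X_i^{-o(1)}$. For large $|\bn|$ take the least $i$ with $X_i\ge|\bn|^2$, so that $X_i\le|\bn|^3$. Then
$$|\bn|\Delta_i\,r(\bn)^{1/\gamma}\le(|\bn|/X_i)^{1+\omega}\le1/X_i\le\kappa_i/4.$$
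Thus (d) and $|\ba-P_i|\le2\Delta_i$ give $\|\bn\cdot\ba\|\ge\frac12\kappa_i\,r(\bn)^{-1/\gamma}=r(\bn)^{-1/\gamma-o(1)}$. Taking multiples shows that $\|\bn\cdot\ba\|\neq0$ for the remaining $\bn\ne\boldsymbol0$. This proves \eqref{M} for $\gamma'$.

For \eqref{C} fix $K$, on which constants may now depend. We may assume that $T$ is large. Choose $i$ with $4q_{i-1}\le T<4q_i$ and write $X=X_i$. As $X\le T$, it is enough to prove $\nu(\cC_K,H,T)\preceq H^3T^{-2\gamma}$. Put
$$H_0=(\log X)^{-B}\max\{X^{\sigma-1},T/X\},$$
with a large absolute constant $B$. Then $X\le H_0\lesssim X^\rho$ and $H_0\succeq T^{1-1/\sigma}=T^{2\gamma-1}$. Let $\mathcal{U}$ be the set of $\bu=(u_0,\bn)\in\Z^3$ with $|\bn|\le H_0$ and $|\ell_{\ba}(\bu)|\le2/T$. For $\bu\in\mathcal{U}$,
$$|\bu\cdot\bv_{i-1}|\le\tfrac12+2H_0q_{i-1}\Delta_{i-1},\qquad|\bu\cdot\bv_i|\le q_i(2/T+2H_0\Delta_i)\lesssim q_i/T,$$
where we used $TH_0\Delta_i\lesssim X^{2\rho-\omega}\le1$.

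Suppose that $\bu\cdot\bv_{i-1}\ne0$. Then $1\le|\bu\cdot\bv_{i-1}|\preceq H_0X^{1-\sigma}$ by \eqref{sizes}, so $H_0\succeq X^{\sigma-1}$. Moreover (c) gives $H_0X^{1-\sigma}q_i/T\succeq q_iX^{-\sigma}$, that is, $H_0\succeq T/X$. The powers of $\log X$ in these two bounds do not depend on $B$, so they contradict the definition of $H_0$ when $B$ is large. Hence every $\bu\in\mathcal{U}$ has the form $k\bu_{i-1}+l\bu_i$, with
\begin{equation}\label{kl}
|k|=\frac{|\bu\cdot\bv_i|}{b_i}\preceq\frac{X^\sigma}T,\qquad|l|=\frac{|\det(\bm_{i-1},\bn)|}{q_{i-1}}\preceq\frac{|\bn|}X.
\end{equation}
In particular $\#\mathcal{U}\preceq(1+X^\sigma/T)H_0/X\approx H_0^2/T$.

If $H\ge H_0$, cover the disc of radius $H$ by $\mathcal{O}(H^2/H_0^2)$ squares of diameter $H_0$. Taking differences, we see that each square contains at most $\#\mathcal{U}$ integer vectors with $\|\bn\cdot\ba\|\le1/T$. So
$$\nu(\cC_K,H,T)\preceq\frac{H^2}T\le\frac{H^3}{H_0T}\preceq H^3T^{-2\gamma}.$$

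Now let $H<H_0$, and suppose that $\bn=k\bm_{i-1}+l\bm_i$ is counted by $\nu(\cC_K,H,T)$. By (a), the angles between $\R\bn$ and the lines $\R\bm_{i-1}$, $\R\bm_i$ are $\gtrsim1$. Thus $k,l\ne0$, and $H\ge|\bn|\succeq X$ by \eqref{kl}. Moreover
$$|k|=|\det(\bn,\bm_i)|/q_{i-1}\approx|\bn|X^{-1/\rho}.$$
Comparison with \eqref{kl} gives $T\preceq X^{\sigma-1+1/\rho}$. Counting the pairs $(k,l)$ and using \eqref{key}, we conclude that
$$\nu(\cC_K,H,T)\preceq\frac H{X^{1/\rho}}\cdot\frac HX\preceq H^3X^{-2-1/\rho}\preceq H^3T^{-2\gamma}.\qedhere$$
\end{proof}

\section{Proof of Theorem~\ref{T:lower}}\label{S:lower}

We write $\ell=\ell_{\ba}$. For $1,\alpha,\beta$ linearly independent over $\mathbb{Q}$, define three exponents.
\begin{itemize}
\item $\omega_0$ is the supremum of the $w$ for which $\|\bn\cdot\ba\|\le|\bn|^{-w}$ has infinitely many integer solutions.
\item $\hat\omega$ is the supremum of the $w$ for which $0<|\bn|\le H$, $\|\bn\cdot\ba\|\le H^{-w}$ has an integer solution for all large $H$.
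\item $\hat\lambda$ is the supremum of the $w$ for which $0<|q|\le T$, $|q\ba-\bp|\le T^{-w}$ has an integer solution for all large $T$.
\end{itemize}
Then $2\le\hat\omega\le\omega_0$, and Jarn\'ik's identity states that $1/\hat\omega=1-\hat\lambda$; see \cite{Ja,La}.

Consider a lattice in $\R^d$, $d\le3$, with covolume $v$, shortest non-zero length $V$ and covering radius $\varrho_0$. We use three standard facts \cite{CaG}. First, $\varrho_0\lesssim v/V^{d-1}$. Second, the dual lattice has a non-zero vector of length $\lesssim1/\varrho_0$. Third, a ball of radius $2\varrho$ with $\varrho\ge\varrho_0$ contains $\gtrsim\varrho^d/v$ lattice points, since their Voronoi cells cover the concentric ball of radius $\varrho$.

Assume that $\cR_M(\ba)\lesssim M^{-\gamma}$ with $3/4<\gamma<1$. By Theorem~\ref{T:crit}(ii), \eqref{M'} and \eqref{C'} hold. In particular $1,\alpha,\beta$ are linearly independent and $\omega_0\le2/\gamma$.

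\begin{lemma}\label{L:sing}
We have $1/\hat\omega\le2-2\gamma$.
\end{lemma}

\begin{proof}
The lattice
\begin{equation}\label{Gamma}
\Gamma(H,T)=\{(T\ell(\bu),\bn/H)\mid\bu=(u_0,\bn)\in\Z^3\}
\end{equation}
has covolume $T/H^2$. Its dual consists of the vectors $(q/T,H(\bp-q\ba))$ with $(q,\bp)\in\Z^3$. Fix a ball of some radius $2\varrho$ in $(-1,1)\times\{\bxi\in\cC\mid0<|\bxi|<1\}$. Let $T$ be large and $H=cT^{2\gamma-1}$. If the covering radius were at most $\varrho$, then $\nu(\cC,H,T)\gtrsim H^2/T$. But \eqref{C'} gives $\nu(\cC,H,T)\lesssim cH^2/T$, a contradiction for a small fixed $c$. So there is a non-zero $(q,\bp)$ with $|q|\lesssim T$ and $|q\ba-\bp|\lesssim T^{1-2\gamma}$. For large $T$ this forces $q\ne0$. Hence $\hat\lambda\ge2\gamma-1$, and Jarn\'ik's identity finishes the proof.
\end{proof}

Lemma~\ref{L:sing} gives $\omega_0>2$. This excludes badly approximable pairs, almost all pairs (by the Borel--Cantelli lemma), and algebraic pairs (by Schmidt's theorem \eqref{schmidt} below). So the second assertion of Theorem~\ref{T:lower} holds. The first follows from the next lemma.

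\begin{lemma}
We have $10\gamma^2+3\gamma\le8$.
\end{lemma}

\begin{proof}
Put $s=1/\omega_0$ and $\tau=2-2\gamma$, so that $\gamma/2\le s\le\tau<1/2$. By the definition of $\omega_0$ there is a sequence of primitive vectors $\bu=(u_0,\bn)$ with
$$|\ell(\bu)|=1/Z,\qquad Z\to\infty,\qquad|\bn|=Z^{s+o(1)}.$$
By Lemma~\ref{L:sing} there are also $\bu'=(u_0',\bn')$ with $0<|\ell(\bu')|<1/Z$ and $0<|\bn'|\le Z^{\tau+o(1)}$. Since $\bu$ is primitive, $\bu$ and $\bu'$ are linearly independent. Put
\begin{equation}\label{qmu}
q=|\det(\bn,\bn')|\le Z^{s+\tau+o(1)},\qquad\mu=(|\bn|+|\bn'|)/Z\le Z^{\tau-1+o(1)}.
\end{equation}
We have $q\ne0$ for large $Z$. Otherwise $k\bn=k'\bn'$ with non-zero integers $|k|\le|\bn'|$ and $|k'|\le|\bn|$. Then $k\ell(\bu)-k'\ell(\bu')$ would be an integer of modulus at most $\mu<1$, giving $k\bu=k'\bu'$.

The lattice $\Lambda=\Z\bn+\Z\bn'$ has covolume $q$, and Cramer's rule shows that
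\begin{equation}\label{cramer}
\|\bm\cdot\ba\|\le|\bm|\mu/q\qquad(\bm\in\Lambda).
\end{equation}
Let $V\le|\bn|$ be the length of a shortest non-zero vector of $\Lambda$. Applying \eqref{cramer} and the definition of $\omega_0$ to that vector, we find
\begin{equation}\label{V1}
V^{1+\omega_0}\ge Z^{-o(1)}q/\mu.
\end{equation}
The covering radius of $\Lambda$ is $\mathcal{O}(q/V)$. For $H=Cq/V$ with a large constant $C$, the cone $\cC$ therefore contains $\gtrsim H^2/q$ non-zero points of $\Lambda$ of norm at most $H$. By \eqref{cramer} they satisfy $\|\bm\cdot\ba\|\le C\mu/V$. So \eqref{C'} gives $H^2/q\lesssim H^3(\mu/V)^{2\gamma}$, that is,
\begin{equation}\label{V2}
V^{1+2\gamma}\lesssim q^2\mu^{2\gamma}.
\end{equation}
Let $\zeta=(1+2\gamma)/(1+\omega_0)=(1+2\gamma)s/(1+s)$, so that $0<\zeta<1$. Eliminating $V$ from \eqref{V1} and \eqref{V2} yields $q^{2-\zeta}\mu^{2\gamma+\zeta}\ge Z^{-o(1)}$. By \eqref{qmu} and $s\ge\gamma/2$,
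\begin{align*}
0&\le(2-\zeta)(s+\tau)-(2\gamma+\zeta)(1-\tau)\\
&=4-4\gamma-(2\gamma-1)(2\gamma+s)\le\tfrac12(8-3\gamma-10\gamma^2).\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{T:cubic}}\label{S:cubic}

If $1,\alpha,\beta$ are algebraic and linearly independent over $\mathbb{Q}$, Schmidt's theorem \cite{S70} gives, for every $\varepsilon>0$,
\begin{equation}\label{schmidt}
\|\bn\cdot\ba\|\gtrsim r(\bn)^{-1-\varepsilon}\qquad(\bn\ne\boldsymbol0).
\end{equation}
Niederreiter deduced from it the following \emph{rectangle estimate} (see \cite[p.~129 and Exercise~3.17, p.~132]{KN}). Among any $Q$ consecutive terms $\bz_j$, the number in an axis-parallel rectangle $R$ of the torus is $Q|R|+\mathcal{O}(Q^\varepsilon)$, uniformly in $R$ and $\bdel$. For a basis of a cubic field we also have \cite[Chapter~V]{CaD}
\begin{equation}\label{bad}
\|\bn\cdot\ba\|\gtrsim|\bn|^{-2}\quad(\bn\neq\boldsymbol0),\qquad|q\ba-\bp|\gtrsim|q|^{-1/2}\quad(q\ne0).
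\end{equation}

\begin{proof}[Proof of (i)]
By \eqref{bad}, the vectors with $\|\bn\cdot\ba\|\le1/T$, including $\boldsymbol0$, are $\gtrsim T^{1/2}$ apart. So $\nu(\R^2,H,T)$ vanishes unless $H\gtrsim T^{1/2}$, and then it is $\lesssim H^2/T\lesssim H^3T^{-3/2}$. Together with \eqref{schmidt}, this verifies the hypotheses of Theorem~\ref{T:crit}(i) for $\gamma=3/4$.
\end{proof}

\begin{proof}[Proof of (ii)]
We find a short interval on which the sampler cannot distinguish $\psi$ from an affine function. Since $D_M\ge1/(2M)$, we may assume that $M$ is large. Let $h=\psi/L$, and fix a non-degenerate closed interval $J_0\subset(0,1)$ on which $h''\ne0$ and $0<h<1$.

By \eqref{bad}, the lattices $\Gamma(T^{1/2},T)$ in \eqref{Gamma} have covolume $1$ and shortest length $\gtrsim1$. Their covering radii are thus at most some $C_0$. Take $T=100C_0M$. Choose a lattice point within $C_0$ of $(0,\bxi)$, where $\bxi$ is a fixed point far enough inside the cone $\{v(-h'(x),1)\mid v>0,\ x\in J_0\}$. This gives $\bu=(u_0,\bn)$ and $x_*\in J_0$ with
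\begin{equation}\label{tangent}
n_2\asymp M^{1/2},\qquad n_1+n_2h'(x_*)=0,\qquad|\ell(\bu)|\le1/(100M).
\end{equation}

Let $\Phi(\bz)=\bn\cdot(\bz-\bdel)$, so that $\|\Phi(\bz_j)\|\le1/100$ for $1\le j\le M$. The function $\phi(x)=\Phi(x,h(x))$ has $\phi'(x_*)=0$ and $|\phi''|\asymp M^{1/2}$ near $x_*$. It changes by $2$ on an interval of length $\mathcal{O}(M^{-1/4})$ starting at $x_*$, and there $|\phi'|\lesssim M^{1/4}$. So there are an integer $m$ and an interval $J$ of length $6s\asymp M^{-1/4}$ with $\phi(J)\subset[m+\frac14,m+\frac34]$. If $x_j\in J$, then $\bz_j$ is accepted exactly when $\Phi(\bz_j)\le m+\frac12$. This remains true with $\frac12$ replaced by any number in $[\frac14,\frac34]$.

Next we find a translation along the level lines of $\Phi$. By Minkowski's theorem on linear forms there is a non-zero $\bv=(q,\bp)\in\Z^3$ such that, with $\bd=q\ba-\bp$,
$$|\bu\cdot\bv|<1,\qquad|d_1|<s,\qquad|q|\le n_2/s\lesssim M^{3/4}.$$
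Then $\bu\cdot\bv=0$, so $\bn\cdot\bd=q\ell(\bu)$ and $|d_2|\lesssim|d_1|+M^{-3/4}$. Hence $|\bd|<1$, so $q\ne0$, and \eqref{bad} gives $|d_1|\gtrsim M^{-3/8}$. Replacing $\bv$ by an integer multiple, we may assume that
$$s\le d_1\le2s,\qquad|d_2|\lesssim M^{-1/4},\qquad|q|\lesssim M^{7/8},\qquad|\bn\cdot\bd|\le1/100.$$

Let $J_1,J_2,J_3\subset J$ be consecutive half-open intervals of length $d_1$. The number $N_l$ of accepted points in $J_l$ equals the number of $1\le j\le M$ for which $\bz_j$ lies in the trapezoid
$$R_l=\{(x,y)\mid x\in J_l,\ y\ge0,\ \Phi(x,y)\le m+\tfrac12\}\subset[0,1)^2.$$
As $\bz_{j+q}\equiv\bz_j+\bd$, it also equals the number of $q<j\le M+q$ with $\bz_j\in R_l+\bd$ modulo $1$.

We replace this range by $1\le j\le M$, which exchanges two runs of $|q|$ consecutive indices. Cut the base of $R_l+\bd$ into $\lceil M^{3/16}\rceil$ equal parts, and approximate the trapezoid by rectangles from inside and outside. The two areas differ by $\mathcal{O}(M^{-11/16})$. By the rectangle estimate each run contributes $|q||R_l|+\mathcal{O}(M^{3/16+\varepsilon})$, so the count changes by $\mathcal{O}(M^{1/5})$.

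For $l=1,2$, the sets $R_l+\bd$ and $R_{l+1}$ differ at the top by a strip containing none of $\bz_1,\ldots,\bz_M$, and at the bottom by a rectangle of signed area $d_1d_2$. Therefore $N_{l+1}-N_l=Md_1d_2+\mathcal{O}(M^{1/5})$, and
$$N_1-2N_2+N_3=\mathcal{O}(M^{1/5}).$$
On the other hand, $|\int_{J_1}h-2\int_{J_2}h+\int_{J_3}h|\asymp d_1^3\asymp M^{-3/4}$. Each $N_l/N$ is within $2D_M(\ba,\bdel)$ of $\int_{J_l}h/\int_0^1h$, and $N\asymp M$ by the rectangle estimate. Hence $D_M(\ba,\bdel)\gtrsim M^{-3/4}$, uniformly in $\bdel$.

For $\mathcal{F}_k$ let $M=F_k$ and $\ba=(1/F_k,F_{k-1}/F_k)$. The lattice $\{\bn\in\Z^2\mid\bn\cdot\ba\in\Z\}$ has covolume $M$, and its non-zero vectors satisfy $r(\bn)\gtrsim M$. The counts of $\mathcal{F}_k$ in rectangles have error $\mathcal{O}(\log M)$. For both facts see \cite[Chapter~5]{Ni}. The covering radius of this lattice is thus $\mathcal{O}(M^{1/2})$, which gives \eqref{tangent} with $\ell(\bu)=0$. Since $(n_2,-n_1)/M\equiv n_2\ba$ modulo $1$, we may take for $\bd$ a multiple of this vector with $s\le d_1\le2s$. Then $\bn\cdot\bd=0$, and translation by $\bd$ preserves $\mathcal{F}_k$. The argument above applies, with no runs to exchange.
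\end{proof}

\begin{remark}
Fix an admissible target and $\varepsilon>0$. Theorem~\ref{T:upper} and the Borel--Cantelli lemma give $D_M(\ba,\bdel)=\mathcal{O}(M^{-\gamma_*+\varepsilon})$ along $M=2^k$ for almost every $\bdel$. We have not proved such a bound for a prescribed shift, such as $\bdel=\boldsymbol0$. The construction also starts from a very large prime, so we claim no gain at practical sample sizes.
\end{remark}

\begin{remark}
Theorem~\ref{T:lower} concerns one Kronecker sequence used for all $M$. Its proof combines information from several sample sizes, so it does not apply to lattice point sets whose generator changes with $M$.
\end{remark}

\end{document}
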